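# Optimal Robust Auctions with Convex Perceived Payments Are Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Myerson's auction for a single good is easy to compute, and it is optimal under both Bayesian and dominant-strategy ("robust") incentives. Greenwald, Oyakawa, and Syrgkanis showed that the two problems separate when bidders perceive payments through a convex function, and they sought scalable solutions to both. We determine the complexity of the robust problem for one divisible good, independent one-dimensional values with finite supports, and publicly known budgets, which are the simplest nonlinear perceived payments.

Estimating the optimal robust revenue is PSPACE-complete at inverse-polynomial accuracy, so there is no fully polynomial approximation scheme unless P = PSPACE. At inverse-exponential accuracy it is EXP-complete. Unconditionally, no deterministic polynomial-time algorithm runs an optimal robust auction. Unless PSPACE ⊆ P/poly, there are markets in which no auction within an inverse-polynomial fraction of optimal has a polynomial-size circuit. The Bayesian problem with public budgets is known to be solvable in polynomial time.

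For every fixed $\varepsilon>0$, the lower bounds also hold for bidder-specific convex functions with all slopes in $[1-\varepsilon,1+\varepsilon]$, and for bidder-specific convex functions between $p^2$ and $(1+\varepsilon)p^2$. The case of exactly $p^2$ remains open.

## 1 Introduction

Myerson [22] solved the problem of selling one good to bidders with independent values and utilities $v_ix_i-p_i$. The problem has a variable for every profile of values, yet its solution is a short formula: serve the highest nonnegative ironed virtual value. The seller gains nothing by weakening dominant-strategy incentives to Bayesian ones.

Greenwald, Oyakawa, and Syrgkanis [13] replaced the payment $p_i$ by a convex *perceived* payment $q_i(p_i)$. This covers suppliers with rising production costs, bidders who borrow at interest, and, in the limit, bidders with budgets. They found that Myerson's payment formula survives, but that his profile-by-profile optimization does not, and that the Bayesian optimum can exceed the robust one. They wrote the robust problem as a program of exponential size, suggested that it has no solution as simple as Myerson's, and turned to heuristics.

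We prove that their suggestion is right, in a strong sense. The exponential program cannot be compressed in general, because it can simulate any exponential-time computation.

**Summary of Results.** Consider one divisible good and bidders with public budgets and independent, explicitly listed value distributions. Theorem 6.1 shows the following.

- Estimating the optimal robust revenue to relative error $\varepsilon$ is PSPACE-complete when $1/\varepsilon$ is written in unary.
- It is EXP-complete when $\varepsilon$ is written in binary. Computing the shares that an optimal auction assigns at a given profile is EXP-hard. These two tasks therefore provably have no deterministic polynomial-time algorithm.
- Unless PSPACE ⊆ P/poly, there are markets in which every auction with inverse-polynomial relative loss needs superpolynomial circuits. So unlimited preprocessing would not yield a short formula either.

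Theorem 7.1 extends the lower bounds to finite-valued functions with two linear pieces, to nearly linear functions, and to nearly quadratic ones. Thus an arbitrarily small convex distortion of payments takes Myerson's problem from polynomial time to EXP-hardness. Our hard markets have asymmetric bidders, some with known values. We make no claim about constant accuracy, identical bidders, or exactly quadratic payments.

The proofs rest on one observation. A robust auction offers each bidder a menu that may depend on every report except her own, and the supply constraint ties these menus together at each profile. This is a linear system in unknown functions, each forbidden to depend on one coordinate. Section 4 shows that such systems can verify hard computations even when the constraints hold only approximately and on average. Sections 5 and 7 realize any such system as a market.

**Related Work.** The follow-up [14] to [13] gives constant-factor guarantees for $q_i(p)=p^d$, $d\ge2$, with identically distributed monotone-hazard-rate values. Maskin and Riley [21] study risk-averse bidders. Laffont and Robert [17] and Pai and Vohra [23] characterize Bayesian optima with budgets, and Malakhov and Vohra [20] solve a two-bidder case. Dominant-strategy constant-factor approximations with budgets appear in [4, 7]; the model of [7] imposes individual rationality on each outcome of a lottery, so it differs from ours. Berzack, Oshman, and Talgam-Cohen [3] show that Myerson-style auctions stay optimal under a family of constraints that excludes hard budgets. Bayesian optima with budgets are computable in polynomial time [1, 6].

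The hardness results for optimal auctions that we know of use many items [8, 9, 18], correlated values with deterministic mechanisms [24], or richer feasibility constraints [12]. We know of none for one divisible good and independent one-dimensional types.

We borrow several tools. Lemma 4.1 writes the interactive proof of Shamir and Shen [25, 26] as a linear system. Lemma 4.2 uses low-degree curves in the manner of Feige and Kilian [11] and Kalai, Raz, and Rothblum [16]. Kalai, Raz, and Regev [15] derived hardness of approximate linear programming from [16], and Trevisan and Xhafa [29] proved exact packing programs P-complete. Our grid form is in the spirit of De Loera and Onn's universality theorem [10]. The embedding of these systems into auctions is our main contribution.

## 2 Our Model

A *market* has $n$ bidders and one unit of a divisible good. Bidder $i$ has a value $v_i$ in a finite set $T_i$ of positive rationals, drawn independently with probability $f_i(v_i)$. We write $f(\mathbf v)=\prod_i f_i(v_i)$. All numbers are given in binary. Her utility for a share $x_i\ge0$ and a payment $p_i\ge0$ is $v_ix_i-q_i(p_i)$, where $q_i$ is public, convex, and increasing, with $q_i(0)=0$.

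She has a **public budget** $B_i$ if $q_i(p)=p$ for $p\le B_i$ and $q_i(p)=\infty$ otherwise.

### 2.1 Constraints

An auction assigns shares $x_i(\mathbf v)$ and payments $p_i(\mathbf v)$ to every profile. Write $Q_i(\mathbf v)=q_i(p_i(\mathbf v))$. The auction is **robust** if, for all $i$, $\mathbf v$, and $z\in T_i$,

$$v_ix_i(\mathbf v)-Q_i(\mathbf v)\ge\max\{0,\ v_ix_i(z,\mathbf v_{-i})-Q_i(z,\mathbf v_{-i})\},\qquad \sum_j x_j(\mathbf v)\le1 .$$

These are incentive compatibility (IC), individual rationality (IR), and ex-post feasibility. In the Bayesian problem, IC and IR hold only in expectation over $\mathbf v_{-i}$.

### 2.2 Revenue Maximization

Let RRM be the largest expected revenue $\sum_{\mathbf v}f(\mathbf v)\sum_ip_i(\mathbf v)$ of a robust auction. In the **gap problem** we are given a market and positive rationals $R$ and $\varepsilon$. We must distinguish $\mathrm{RRM}\ge R$ from $\mathrm{RRM}\le(1-\varepsilon)R$.

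## 3 Myerson's Payment Formula

Call a pair $(i,\mathbf v_{-i})$ a *menu*. Fix one, and let $z_1<z_2<\cdots$ be the values of bidder $i$. Let $x_\ell$ and $Q_\ell$ be her share and perceived payment at $z_\ell$, with $x_0=Q_0=0$. The following is the form of the payment formula [22, 13] that we need.

**Lemma 3.1.** *IC and IR imply that $Q_\ell$ is nondecreasing and that $x_\ell-x_{\ell-1}\ge(Q_\ell-Q_{\ell-1})/z_\ell$. Conversely, any nondecreasing $Q$, with shares satisfying these relations with equality, is IC and IR.*

*Proof.* IR gives the claim for $\ell=1$. For $\ell>1$, adjacent IC constraints give
$$z_\ell(x_\ell-x_{\ell-1})\ge Q_\ell-Q_{\ell-1}\ge z_{\ell-1}(x_\ell-x_{\ell-1}),$$
so both differences are nonnegative. Under equality, the $\ell$-th increment is sold at unit price $z_\ell$, and each type takes exactly the increments priced at or below her value. ∎

Let $\bar x$ be the *reduced* shares, defined by equality. Replacing $x$ by $\bar x$ preserves robustness and revenue. The excess $x_i-\bar x_i$ is nonnegative and nondecreasing in $v_i$.

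With a public budget, put $w(z_\ell)=(Q_\ell-Q_{\ell-1})/B_i$, and give the remaining mass to $w(\infty)$. Then

$$p_i(\mathbf v)=B_i\sum_{t\le v_i}w(t),\qquad \bar x_i(\mathbf v)=\sum_{t\le v_i}w(t)\,\frac{B_i}{t}. \tag{1}$$

So a menu is an arbitrary mixture of *prices* $t\in T_i\cup\{\infty\}$. At price $t$, every type $v_i\ge t$ spends her budget and receives the *load* $B_i/t$.

Given multipliers $\lambda(\mathbf v)\ge0$, define the *profit* of a price in a menu by

$$\pi(t)=B_i\sum_{z\ge t}f_i(z)\Big(1-\frac{\lambda(z,\mathbf v_{-i})}{t}\Big),\qquad \pi(\infty)=0 .$$

Its *regret* is $\max_{t'}\pi(t')-\pi(t)$. Put
$$U=\sum_{\mathbf v}f(\mathbf v)\lambda(\mathbf v)+\sum_{(i,\mathbf v_{-i})}f_{-i}(\mathbf v_{-i})\max_t\pi(t).$$

**Lemma 3.2.** *With public budgets, every robust auction satisfies*

$$U-\text{revenue}=\sum_{(i,\mathbf v_{-i})}f_{-i}(\mathbf v_{-i})\sum_tw(t)\,\mathrm{regret}(t)+\sum_{\mathbf v}f(\mathbf v)\lambda(\mathbf v)\Big(1-\sum_i\bar x_i(\mathbf v)\Big).$$

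*Every term on the right is nonnegative.*

*Proof.* By (1), the sum of $f_{-i}(\mathbf v_{-i})\sum_tw(t)\pi(t)$ over all menus equals the revenue minus $\sum_{\mathbf v}f(\mathbf v)\lambda(\mathbf v)\sum_i\bar x_i(\mathbf v)$. Substitute this into the definition of $U$. ∎

The identity also holds when the $f_i$ are positive *weights* that do not sum to one. Normalizing them divides $U$ and all revenues by a common factor.

## 4 Table Systems

A **table system** has $N$ bits and a list of unknown *tables* $X:\{0,1\}^N\to[0,1]$. Its constraints are of two kinds.

- A linear inequality in the table entries $X(m)$ and the bits $m_j$, required at every $m$. Its coefficients are integers written in unary.
- A requirement that $X$ be *blind* to bit $j$, meaning $X(m)=X(m\oplus e_j)$ for all $m$.

The **violation** of an assignment is the sum, over all constraints, of the mean amount by which the constraint fails at a uniformly random $m$. A system is *solvable* if some assignment has violation zero. The notation $O^*(\cdot)$ hides a fixed polynomial in the size of the system at hand.

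### 4.1 Polynomial Space

**Lemma 4.1.** *Let $\varphi$ be a quantified Boolean formula with a 3-CNF matrix and $k'$ variables, of which the first $k\ge0$ are free. In polynomial time we can construct a field $\mathbb F$ of polynomial size, with $|\mathbb F|>k+1$, and a solvable table system whose bits encode a point $u\in\mathbb F^{k'}$. The system has tables $Y_a$ for $a\in\mathbb F$, and every assignment of violation $\delta$ satisfies*

$$\sum_a\mathbb E_u\big|Y_a(u)-\mathbf 1[a=\tilde\varphi(u_1,\dots,u_k)]\big|=O^*(\delta),$$

*where $\tilde\varphi$ is the multilinear extension of $\varphi$.*

*Proof.* Following [26], define polynomials $P_0=1,P_1,\dots,P_T$ in $u$. Step $t$ selects a coordinate $j$ and uses the univariate restriction $h^*=P_{t-1}(\cdot,u_{-j})$. There are three kinds of steps.

- A clause step sets $P_t=h^*(u_j)\,C(u)$, where $C$ is the multilinear extension of a clause containing variable $j$.
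- A quantifier step sets $P_t=h^*(0)h^*(1)$ for $\forall$, or $P_t=1-(1-h^*(0))(1-h^*(1))$ for $\exists$.
- A linearization step sets $P_t=(1-u_j)h^*(0)+u_jh^*(1)$.

Process all clauses, then the quantifiers from the inside out. After each of these steps, linearize every variable. Every $P_t$ has degree at most 2 in each variable, $T$ is polynomial, and $P_T=\tilde\varphi$. Each step has the form $P_t(u)=\Psi_t(u_J,h^*)$ for a set $J$ of at most three coordinates. Let $\mathbb F$ have characteristic 2 and polynomial size at least $4T+k+2$.

Introduce a table $Y_{t,a}$ for each $a\in\mathbb F$. Introduce a table $Z_{t,h}$, blind to the bits of $u_j$, for each of the $|\mathbb F|^3$ univariate polynomials $h$ of degree at most 2. Require $Y_{0,a}=\mathbf 1[a=1]$, $\sum_aY_{t,a}=1$, and, for all $a$, $\sigma$, and $\tau$,

$$u_j=\sigma\ \Rightarrow\ Y_{t-1,a}=\sum_{h(\sigma)=a}Z_{t,h},\qquad\quad u_J=\tau\ \Rightarrow\ Y_{t,a}=\sum_{\Psi_t(\tau,h)=a}Z_{t,h}. \tag{2}$$

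An implication "$u_J=\tau\Rightarrow A=B$" is written as $|A-B|\le d$, where $d$ is the Hamming distance between the encodings of $u_J$ and $\tau$. This distance is affine in the bits. The indicators of $a=P_t(u)$ and of $h=h^*$ solve the system.

Now take an assignment of violation $\delta$. Averaging $Z_{t,h}$ over $u_j$ changes it by $O^*(\delta)$ in mean, so we may assume it is exactly blind. Put

$$e_t=\mathbb E\sum_{a\ne P_t(u)}Y_{t,a},\qquad g_t=\mathbb E\sum_{h\ne h^*}Z_{t,h}.$$

The second family in (2) gives $e_t\le g_t+O^*(\delta)$. For fixed $u_{-j}$, neither $h^*$ nor $Z_{t,h}$ depends on $u_j$, and any $h\ne h^*$ agrees with $h^*$ at no more than two points. Averaging the first family over $u_j$ therefore gives
$$(1-2/|\mathbb F|)\,g_t\le e_{t-1}+O^*(\delta).$$
Since $e_0\le\delta$ and $(1-2/|\mathbb F|)^{-T}\le2$, we get $e_T=O^*(\delta)$. Set $Y_a=Y_{T,a}$, and use $\sum_aY_{T,a}=1$ to bound the error in the remaining entry. ∎

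### 4.2 Exponential Time

**Lemma 4.2.** *Let $L\in\mathrm{EXP}$. From an input $w$ we can construct in polynomial time a solvable table system with a distinguished table $Y$. Every assignment of violation $\delta$ satisfies $|Y(m)-\mathbf 1[w\in L]|\le2^{\mathrm{poly}(|w|)}\delta$ for all $m$.*

*Proof.* We first build an exponentially large linear system, and then express it with tables.

*The linear system.* Encode a one-tape machine for $L$ as a cyclic row of $2^k$ cells, run for $2^k$ steps, with $k$ polynomial in $|w|$. Each cell is updated by a fixed function $\Phi$ of itself and its two neighbors. At the end, cell 0 holds the symbol "accept" exactly when $w\in L$.

Identify symbols with elements of a field $\mathbb F$ of characteristic 2, and interpolate $\Phi$ by a polynomial of constant degree. Adding or subtracting one from an address in $\{0,1\}^k$ is a polynomial map of degree at most $k$.

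Let $P_0$ be the multilinear extension of the initial row. It can be evaluated in polynomial time, since all but polynomially many cells are blank. Simulate each machine step by one application of $\Phi$ followed by $k$ linearizations. This gives polynomials $P_0,\dots,P_T$ on $\mathbb F^k$, where $T=2^k(k+1)$, all of total degree at most some $D=O(k^2)$. Take $|\mathbb F|\ge4DT$ with $\log|\mathbb F|$ polynomial; such a field is constructible in polynomial time [27].

The value $P_t(u)$ is determined by $u$ and the values of $P_{t-1}$ at no more than three points. Let $\gamma_{t,u}$ be the curve of degree at most 2 that passes through them at fixed parameters. Then $h^*=P_{t-1}\circ\gamma_{t,u}$ has degree at most $2D$, and $P_t(u)=\Psi_t(u,h^*)$ for a polynomial-time function $\Psi$.

Take variables $y(t,u,a)$ and $z(t,u,h)$ in $[0,1]$, where $\deg h\le2D$. Require $y(0,u,a)=\mathbf 1[a=P_0(u)]$, $\sum_ay(t,u,a)=1$, and

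$$y(t-1,\gamma_{t,u}(\sigma),a)=\sum_{h(\sigma)=a}z(t,u,h),\qquad y(t,u,a)=\sum_{\Psi_t(u,h)=a}z(t,u,h).$$

Indicators again give a solution. Suppose that every equation holds within $\delta'$, and put $e_t=\max_u\sum_{a\ne P_t(u)}y(t,u,a)$. For $g=\sum_{h\ne h^*}z(t,u,h)$, averaging the first equation over $\sigma$ gives $(1-2D/|\mathbb F|)g\le e_{t-1}+|\mathbb F|\delta'$. The second equation gives $e_t\le\max_u g+|\mathbb F|\delta'$. Hence $e_T\le2(2T+1)|\mathbb F|\delta'$, and $y(T,0,\text{accept})$ is within $e_T+\delta'$ of $\mathbf 1[w\in L]$.

After padding, this system reads $A^+\xi=A^-\xi+b$ with $\xi\in[0,1]^{2^c}$, for a polynomial $c$. The entries of $A^\pm$ and $b$ are zeros and ones, computed from their indices by polynomial-size circuits.

*The tables.* Let $m$ consist of a row index and a column index. Represent $\xi$ by a table $X$ that is blind to the row bits. We use three operations.

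- The inequalities $Z\le X_1$, $Z\le X_2$, and $Z\ge X_1+X_2-1$ force $Z=X_1X_2$ whenever $X_1$ is Boolean.
- If $Z^0$ and $Z^1$ are blind to bit $j$, then $|Z-Z^0|\le m_j$ and $|Z-Z^1|\le1-m_j$ force them to be the restrictions of $Z$ to $m_j=0$ and $m_j=1$.
- Linear equations give complements, halves, and averages of two tables.

Products and complements evaluate the circuits, and then the pointwise products $A^\pm X$. Averaging these over the column bits, one bit at a time, gives $2^{-c}A^\pm\xi$. Halving gives $2^{-c}b$. Impose the equation between these three tables, and obtain $Y$ by restricting $X$ to the column of $y(T,0,\text{accept})$.

The system is solvable. At violation $\delta$, each constraint fails by at most $2^N\delta$ at any point. Take $\xi$ to be the first row of $X$. Each of the polynomially many operations multiplies the largest error by at most a constant and adds $O(2^N\delta)$. So $\xi$ satisfies the linear system within $2^{\mathrm{poly}(|w|)}\delta$, and $Y$ is equally close to its output coordinate. ∎

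### 4.3 Grid Form

A **grid system** has $N$ bits and a set of *states* $s\in[K]^3$, where $K\ge2$. Some axis-parallel lines $\ell$ are *chosen*, and each carries an unknown $W_\ell:\{0,1\}^N\to[0,1]$. Some states are *active*. An active state has an integer $\beta_s\in[0,4]$ and at most one of two features:

- it *reads* a bit $j$; or
- it carries an unknown $V_s(m)\in[0,1]$ that by definition does not depend on a specified bit $j$.

Each bit $j$ is read by exactly one state $s^j$, so $N\le K^3$. Define

$$E_s(m)=\sum_{\text{chosen }\ell\ni s}W_\ell(m)+V_s(m)-m_j-\beta_s,$$

omitting the terms that do not apply. The violation is $\sum_{s\text{ active}}\mathbb E|E_s(m)|$. Inactive states impose nothing, and they satisfy $E_s\in[0,3]$.

**Lemma 4.3.** *A table system can be converted in polynomial time to a grid system, with a chosen line $\ell(X)$ for each table $X$. If the table system is solvable, so is the grid system. If a grid assignment has violation $\delta$, then the tables $X=1-W_{\ell(X)}$ have violation $O^*(\delta)$.*

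*Proof.* Add a table equal to 1 and, for each $j$, a table with the equation $X-m_j=0$. Each inequality now compares two sums of tables, with repetitions. Halve all terms until both sums are at most 1, using equations $X'+X'-X=0$. Form the sums one term at a time, and add a slack table. Replace each blindness constraint by $X+V=1$, with $V$ independent of the bit. All equations now have at most three terms.

Put all tables in class 1. In each equation other than those involving $m_j$ or $V$, assign the terms to distinct classes $d\in\{1,2,3\}$. Replace a term $X$ or $-X$ by a fresh table of its class, equal to $X$ or $1-X$ respectively, and adjust the constant. Tie the fresh table to $X$ by a chain of two or three equations $X'+X''=1$, in which consecutive tables have different classes. Chains of both lengths exist for every $d$. Each equation now has coefficients $+1$ on its tables and at most one table of each class.

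Use as coordinate labels the tables, the symbol 0, and fresh dummy labels. Give each equation the active state $s$ whose $d$-th coordinate is its table of class $d$, or a fresh dummy if it has none. These states are distinct.

Read coordinate indices modulo 3. For each table $X$ of class $d$, choose the *master line* $\ell(X)=\{s_d=X,\ s_{d+2}=0\}$. For each equation state $s$ with $s_d=X$, choose the *branch line* through $s$ in direction $d+2$. It meets the master line at a *junction*, where we impose that the two unknowns sum to 1.

We check that there are no other incidences with active states. An equation state has no zero coordinate, so it lies on no master line. Its line in direction $d+2$ is chosen exactly when $s_d$ is a table. At a junction of class $d$, the only remaining line has direction $d$, with $s_{d+1}\ne0$ and $s_{d+2}=0$. Every chosen line of direction $d$ has $s_{d+2}\ne0$, so this line is not chosen.

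Thus masters carry $1-X$ and branches carry $X$. Each original constraint follows from polynomially many grid equations with polynomially bounded coefficients, which gives the bound on violations. ∎

## 5 Public Budgets

**Proposition 5.1.** *Given a grid system and an integer $M$ above a fixed polynomial in $K$, we can construct, in time polynomial in $K$ and $\log M$, a market with public budgets and a number $U$ with $1\le U=O^*(M)$, such that:*

1. *If the system is solvable, then $\mathrm{RRM}\ge U-O^*(1/M)$.*
2. *A robust auction with revenue $U-\Gamma$ has $\Gamma\ge0$ and yields an assignment of violation $O^*(\Gamma)$. Each entry $W_\ell(m)$ is a polynomial-time, $O^*(1)$-Lipschitz function of the shares at no more than two profiles, which are computable from $\ell$ and $m$.*

*The hidden factors do not depend on $M$.*

The market has three kinds of bidders. *Core* bidders report the pair $(s,m)$, and their menus hold the unknowns. *Relays* make the demand for the good depend on $s$. *Fillers* absorb whatever is left, but they can do so without loss only when the equation at $s$ holds.

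### 5.1 The Market

Let $\iota(s)=K^2(s_1-1)+K(s_2-1)+s_3$ be the lexicographic rank of $s$. Put

$$\theta=\frac1{4K^5},\quad \lambda(s)=1+\theta\iota(s),\quad \alpha_1=\frac1{20K^2},\quad \alpha_{d+1}=\frac{\alpha_d}{4K^2},\quad \eta=\frac{\alpha_3}{100K^3},\quad \zeta=2K\alpha_1 .$$

Assume $M\ge\eta^{-2}$, and put $H=8M$, $c=1-3/H$, and $\Delta=2M\theta$. Let $M_0=4M$ and $M_r=M/r$ for $1\le r\le K$, and define

$$\Lambda_r(s)=M_r\,\frac{3-\lambda(s)}2\in\Big[\frac M{2K},\,4M\Big).$$

The *level* of $W_\ell$ is the average of $\lambda$ over $\ell$, and the level of $V_s$ is $\lambda(s)$. Averages over distinct parallel lines differ by at least $\theta$, as do the values of $\lambda$ at distinct states.

Each bidder has *ordinary* values of total weight 1, and possibly *rare* values of total weight $O^*(1/M)$. Normalizing changes revenues by a factor between 1 and 2, so we work with weights.

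**Core bidders.** There are three address bidders and $N$ bit bidders.

- Address bidder $d$ has budget $2M\alpha_d$ and ordinary values $2M/s_d$, for $s_d\in[K]$, each of weight $1/K$. She *owns* the unknowns $W_\ell$ of direction $d$.
- Bit bidder $j$ has ordinary values $z_j^0=\Lambda_0(s^j)$ and $z_j^1=z_j^0+\Delta/2$, each of weight $1/2$, and budget $c\eta z_j^1$. Her value $z_j^{m_j}$ encodes $m_j$. She owns the unknowns $V_s$ that do not depend on bit $j$.

Consider a core bidder with budget $B$. Let $t_0$ be her lowest ordinary value and $a=B/t_0$ its load. For bit bidders, $a\le2\eta$. Let $\mu_1>\mu_2>\cdots$ be the levels of the unknowns she owns. For the $k$-th unknown, give her the rare value $t_k=B/(a+k\eta)$. Choose weights so that $t_1,\dots,t_k$ have total weight

$$G_k=\frac{\eta(\mu_1+\cdots+\mu_k)}{B-3(a+k\eta)} .$$

Since $B\ge\eta M$, these numbers are positive, increasing, and $O^*(1/M)$. The largest possible loads of all core bidders sum to at most $\zeta$.

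**Relays.** Relay $r\in\{0,\dots,K\}$ has budget $(1-\zeta)H$, ordinary value 3, and rare value $H$ of weight $\phi_r=2/(cM_r)$. Note that $\phi_r\ge1/(2M)$.

**Fillers.** Each filler has a single value in $(1,2)$. We specify them in Section 5.3.

A profile is *main* if no value is rare, and it is an *$r$-profile* if relay $r$ has the only rare value. In both cases the core values encode a pair $(s,m)$. Use the multiplier $\lambda(s)$ at main profiles, $\Lambda_r(s)$ at $r$-profiles, and 3 at all others.

Let $U$ be the bound of Lemma 3.2. Profits depend on the rivals only through $s$ and through which of these cases occurs, so $U$ is computable in polynomial time. Also $1\le U=O^*(M)$.

### 5.2 Best Prices

**(a) A core bidder whose rivals are all ordinary.** Let $\mu$ be the average multiplier over her ordinary values. By the choice of $G_k$,

$$\pi(t_k)=B(1+G_k)-(a+k\eta)(\mu+3G_k)=B-a\mu+\eta\sum_{l\le k}(\mu_l-\mu). \tag{3}$$

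Prices above $t_0$ earn at most $B(1-1/K)$, so their regret is at least 1. If $\mu=\mu_k$, the best prices are $t_{k-1}$ and $t_k$. Otherwise the unique best price is $t_k$, where $k$ counts the levels above $\mu$. Every other price has regret at least $\eta\theta$.

When $\mu=\mu_k$, identify the $k$-th unknown with the mixture weight $w(t_k)$. An address bidder's menu is indexed by a line and by $m$. Bit bidder $j$'s menu is indexed by $s$ and by $m_{-j}$. So these weights have exactly the dependence allowed to $W_\ell$ and $V_s$.

Using best prices, her share at the main profile $(s,m)$ is

$$a+\eta\,\#\{l:\mu_l>\mu\}+\eta\cdot(\text{her unknown at }s,\text{ if any}). \tag{4}$$

**(b) A core bidder whose only rare rival is relay $r$.** We show that one price is best, and that all others have regret at least $M/\mathrm{poly}(K)$. Formula (3) still applies, now with $\mu\ge M/(2K)$, and it disposes of the rare prices.

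For address bidder $d$, the price $2M/u$ is accepted when $s_d\le u$, and it has load $\alpha_du$. Let $u=0$ denote the price $\infty$. For $r\ge1$, its profit is

$$\frac{\alpha_dM}{Kr}\big(r^2-(u-r)^2+\epsilon_u\big),\qquad 0\le\epsilon_u\le\frac{K^5\theta}2=\frac18 .$$

So $u=r$ is best by the claimed margin. For $r=0$ we have $\Lambda_0\ge3M$, so every $u\ge1$ has profit at most $-\alpha_dM/K$, and $\infty$ is best.

For bit bidder $j$, write $\Lambda=\Lambda_r(s)$. Then
$$\pi(z_j^0)=\frac{B(z_j^0-\Lambda)}{z_j^0},\qquad \pi(z_j^1)=\frac{B(z_j^1-\Lambda)}{2z_j^1}.$$
There are three cases.

- If $r=0$ and $s=s^j$, then $\Lambda=z_j^0$. The price $z_j^1$ is best, and her share is $c\eta m_j$.
- If $\Lambda\ge z_j^0+\Delta$, both profits are negative and $\infty$ is best.
- If $\Lambda\le z_j^0-\Delta$, then $\pi(z_j^1)\le\frac34\pi(z_j^0)$. The price $z_j^0$ is best, and her share is $a$. This case includes all $r\ge1$.

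In each case the margin is at least $c\eta\Delta/4$.

Let $D_r(s,m)\in[0,\zeta]$ be the total share of the core bidders at an $r$-profile under these best prices.

**(c) Relay $r$ when her rivals are all ordinary.** With $B=(1-\zeta)H$,

$$\pi(3)-\pi(H)=\frac B3\big(3-\lambda(s)-c\phi_r\Lambda_r(s)\big)=0,\qquad \pi(H)=B\phi_r\Big(1-\frac{\Lambda_r(s)}H\Big)\ge1 .$$

So both finite prices are best, and $\infty$ has regret at least 1. If her reduced share at value 3 is $\xi_r=w(3)B/3$, then her reduced share at value $H$ is

$$(1-\zeta)(1-w(\infty))+c\,\xi_r. \tag{5}$$

With $w(\infty)=0$, the good is exhausted at the $r$-profile exactly when $\xi_r=(\zeta-D_r(s,m))/c$. This choice is available, since it lies in $[0,1]$.

Add these shares $\xi_r$ to the shares (4). Core bidders and relays together then receive, at the main profile $(s,m)$, the amount

$$L(s,m)=C(s)+\eta E_s(m),\qquad C(s)=C_0-\frac1c\sum_{d=1}^3\alpha_d\sum_{r=s_d}^Kr+e(s). \tag{6}$$

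Here $C_0$ is a constant. The term $-\eta m_j$ at $s^j$ comes from $D_0$. The remainder $e(s)$ collects the counts in (4), the other shares in $D_0$, and $\eta\beta_s$. It does not depend on $m$ or on the unknowns, and $|e(s)|\le8K^3\eta$.

Passing to the lexicographically next state raises the middle term of $C(s)$ by at least $\alpha_3/2=50K^3\eta$. Hence consecutive values of $C$ increase by at least $10\eta$. Also $\alpha_1\le L\le\zeta+(K+1)\zeta/c\le1/2$.

### 5.3 The Fillers

Define the *block* of $s$ to be the point $\{C(s)\}$ if $s$ is active, and the interval $[C(s),C(s)+3\eta]$ otherwise. The blocks are disjoint and lie in $(0,1)$ in lexicographic order.

For each inactive $s$, create a filler with value $\lambda(s)$ and load $3\eta$. For every $s$, create a filler with value $\lambda(s)+\theta/2$, whose load is the length of the gap from the block of $s$ to the next block, or to 1 for the last state. A filler's budget is her value times her load.

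**(d) A filler at a main profile with state $s$.** Her profit is her load times the difference between her value and $\lambda(s)$. So fillers to the right of the block of $s$ should be served, and those to its left should not. The opposite choice has regret at least $\theta/2$ per unit of load. The filler of the block itself, if there is one, has profit zero.

Under best prices, the fillers therefore take exactly $1-C(s)$ at an active state. At an inactive state they can take any amount in $[1-C(s)-3\eta,\,1-C(s)]$.

### 5.4 Proof of Proposition 5.1

*Part 1.* Given a solution of the grid system, use the best prices in (a)–(d), with the weights in (a) set to the unknowns and with $\xi_r=(\zeta-D_r)/c$. By (6), the fillers can be served so that the good is exactly exhausted at every main profile. Complete the auction as follows.

- A core bidder whose only rare rival is another core bidder faces the price $t_0$.
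- Every other menu not yet specified uses the price $\infty$.

At an $r$-profile, only the core bidders and relay $r$ are served, and they exhaust the good. At the remaining profiles, every relay and filler has a rare rival. So only core bidders are served there, and they take at most $\zeta$. The auction is therefore robust.

Now apply Lemma 3.2. Menus of types (a)–(d) have no regret. Supply is unused only at profiles with multiplier 3, whose total weight is $O^*(1/M)$. Menus with a rare rival also have total weight $O^*(1/M)$, and their regrets are bounded as follows.

- A filler faces a multiplier of at least 3, so $\infty$ has no regret.
- Relay $r$ faces a multiplier of at least 3 at her ordinary value, so no price earns more than $H\phi_r=O(K)$.
- A core bidder at price $t_0$, with multiplier 3 throughout, has regret at most $B\max_kG_k+3=O^*(1)$.
- A core bidder with two or more rare rivals has regret $O(M)$, but these menus have weight $O^*(1/M^2)$.

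The total loss is $O^*(1/M)$.

*Part 2.* Take a robust auction with revenue $U-\Gamma$, and define the unknowns from its mixture weights as in (a). Call a quantity *small* if its mean absolute value over uniform $(s,m)$ is $O^*(\Gamma)$. Lemma 3.2 gives the following.

1. A core bidder's weight on prices that are not best is small in (a). It is also small in (b), because the regret $M/\mathrm{poly}(K)$ offsets the weight $\phi_r\ge1/(2M)$. Her loads are at most 1, so her reduced shares are those computed above, up to small errors.
2. A relay's weight on $\infty$ in (c) is small.
3. At an $r$-profile, the reduced shares of the fillers and the other relays are small. Indeed, giving one of them a share $\xi$ earns profit at most $\xi(6-\Lambda_r)\le-\xi M/(4K)$.
4. The unused supply $1-\sum_i\bar x_i$ is small at main profiles and at $r$-profiles, because $\lambda(s)\ge1$ and $\phi_r\Lambda_r\ge1$.
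5. At active main profiles, the fillers take $1-C(s)$ up to a small error.

Items 1–4 and (5) show that $\xi_r-(\zeta-D_r)/c$ is small. So core bidders and relays take $L(s,m)$ at main profiles, up to a small error. By items 4 and 5, $L(s,m)-C(s)=\eta E_s(m)$ is small on the active states. The violation is therefore $O^*(\Gamma)$.

Finally, each $w(t_k)$ is a difference of consecutive reduced shares divided by a load of at least $\eta$. Compute it from the actual shares instead, and clip it to $[0,1]$. The excess $x_i-\bar x_i$ at a rare core value is at most the excess at her ordinary values, which is small by item 4. So this changes the violation by $O^*(\Gamma)$ and gives the stated dependence on the shares. ∎

## 6 Robust vs. Bayesian Revenue Maximization

**Theorem 6.1.** *Consider markets with one divisible good, independent finitely supported values, and public budgets.*

1. *The gap problem is PSPACE-complete when $1/\varepsilon$ is given in unary. So RRM has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$.*
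2. *The gap problem is EXP-complete when $\varepsilon$ is given in binary, and so is deciding whether $\mathrm{RRM}\ge R$.*
3. *Suppose an algorithm fixes an optimal robust auction for each market and, given a profile, returns its shares to within $\varepsilon$. If it is deterministic, it cannot run in time polynomial in the input size and $1/\varepsilon$.*
4. *There are polynomial-time constructible markets $\mathcal M_k$ and inverse polynomials $\varepsilon_k$ with the following property. If some robust auctions for $\mathcal M_k$ earn at least $(1-\varepsilon_k)\mathrm{RRM}$, and their shares are computable to within $\varepsilon_k$ by circuits of size polynomial in $k$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* *Upper bounds.* By (1), RRM is a packing linear program in the weights $w(t)$. It has exponential size $S$, and its entries are computable in polynomial time. So it can be solved exactly in exponential time.

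Luby and Nisan [19] solve a packing program within a factor $1-\varepsilon$ in parallel time polynomial in $\log S$ and $1/\varepsilon$, with polynomially many processors in $S$. Parallel time can be simulated in polynomially related space [5]. This gives polynomial space when $1/\varepsilon$ is unary.

*Part 1.* Take a closed quantified Boolean formula; deciding its truth is PSPACE-complete [28]. Add the constraint $Y_1=1$ to the system of Lemma 4.1. If the formula is true, the system is solvable. If it is false, every assignment has violation at least an inverse polynomial.

Apply Lemma 4.3 and Proposition 5.1. In the false case, $\mathrm{RRM}\le U-\Gamma_0$ for an inverse polynomial $\Gamma_0$ that does not depend on $M$. Choose a polynomial $M$ large enough that $\mathrm{RRM}\ge U-\Gamma_0/2$ in the true case. Since $U$ is polynomially bounded, the relative gap is inverse polynomial.

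*Part 2.* Argue in the same way with Lemma 4.2 and the constraint $Y=1$. Now $1/\Gamma_0$ and $M$ are exponential, so they have polynomially many bits.

*Part 3.* Use Lemma 4.2 without the extra constraint, so that the system is solvable. Every optimal auction then has $\Gamma=O^*(1/M)$. For a suitable exponential $M$, its table $Y$ is everywhere within $1/10$ of $\mathbf 1[w\in L]$. Shares at two profiles, known to inverse-polynomial accuracy, thus decide whether $w\in L$. A polynomial-time algorithm would give $\mathrm P=\mathrm{EXP}$, contradicting the time hierarchy theorem.

*Part 4.* Fix a PSPACE-complete language. The construction of [28], with the input left as free variables, gives a formula $\varphi_k$ that defines it on inputs of length $k$. Let $\mathcal M_k$ be the market obtained from Lemma 4.1.

The auctions in question have $\Gamma\le O^*(1/M)+\varepsilon_kU$. Choose a large polynomial $M$, and then a small inverse polynomial $\varepsilon_k$. From a circuit for the shares, estimate every $Y_a(u)$ and output an $a$ with the largest estimate. By Lemma 4.1 and Markov's inequality, this equals $\tilde\varphi_k(u_1,\dots,u_k)$ for all but a $1/(3(k+1))$ fraction of points $u$.

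Now use random self-reduction [2]. Pad a Boolean input with zeros to a point $u^0\in\mathbb F^{k'}$, and pick a uniform direction $y$. Evaluate the circuit at $u^0+\sigma y$ for $k+1$ distinct nonzero values $\sigma$. Each point is uniform, so all answers are correct with probability at least $2/3$. Since $\tilde\varphi_k$ has degree at most $k$, interpolation recovers its value at $u^0$. Amplifying and fixing the random choices gives polynomial-size circuits for the language. ∎

**Remark 6.2.** In the same markets, the Bayesian optimum is a linear program over interim shares and payments, and it can be solved in polynomial time [1, 6]. Together with part 2, this separates the complexity of Bayesian and robust design unconditionally.

## 7 Nearly Linear and Nearly Quadratic Payments

A budget is a sharp bend in $q_i$. We now show that very slight bends suffice.

**Theorem 7.1.** *Fix a rational $\varepsilon_0>0$. The hardness statements of Theorem 6.1 hold in each of the following classes of markets, where $q_i$ is part of the input and may differ among bidders.*

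- *(i) Each $q_i$ is finite, with two linear pieces.*
- *(ii) Each $q_i$ is piecewise linear, with all slopes in $[1-\varepsilon_0,1+\varepsilon_0]$.*
- *(iii) Each $q_i$ is the maximum of $p^2$ and finitely many affine functions, and $p^2\le q_i(p)\le(1+\varepsilon_0)p^2$ for all $p\ge0$.*

*Proof.* It suffices to establish Proposition 5.1 in each class.

**Class (i).** In the market of Section 5, take $q_i(p)=p+M^2(p-B_i)^+$. Auctions that respect the budgets remain robust. Conversely, truncate the perceived payments of any robust auction at $B_i$, keeping its shares. The inequalities of Lemma 3.1 still hold, so the reduced shares are feasible and the excess is nondecreasing. By IR, the revenue lost is at most $H/M^2=8/M$. So the proposition holds with $U$ increased by $8/M$.

**Class (ii).** We first restate the duality. For $v_i=z_\ell$, define

$$\psi_i(\mathbf v)=\frac{\lambda(\mathbf v)}{z_\ell}+\Big(\frac1{z_\ell}-\frac1{z_{\ell+1}}\Big)\sum_{l>\ell}\frac{f_i(z_l)}{f_i(z_\ell)}\lambda(z_l,\mathbf v_{-i}),$$

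where the second term is absent at the top value. Summation by parts gives $\sum f\lambda\bar x_i=\sum f\psi_iQ_i$, with sums over profiles. Put $U=\sum f\lambda+\sum_i\sum f\max_p(p-\psi_iq_i(p))$. Then

$$U-\text{revenue}=\sum_i\sum_{\mathbf v}f\Big[\max_p\big(p-\psi_iq_i(p)\big)-(p_i-\psi_iQ_i)\Big]+\sum_{\mathbf v}f\lambda\Big(1-\sum_i\bar x_i\Big). \tag{7}$$

Describe $q_i$ by consecutive *pieces*. A piece has a *length*, measured in perceived payment, and a *yield*, the reciprocal of its slope. Convexity means that yields decrease. A maximizer in (7) fills every piece with yield above $\psi_i$ and none with yield below it.

*The market.* Redefine the parameters as

$$\sigma=\min\{\varepsilon_0,\tfrac1{20}\},\quad \gamma=\frac\sigma{3K^3},\quad \theta=\frac\gamma{10K^3},\quad b=\frac1{20K^3},\quad \alpha_d=\frac b{(4K)^d},\quad \eta=\frac{\gamma\alpha_3}{100K^3}.$$

Define $\lambda(s)=1+\theta\iota(s)$, levels, and ownership as before. There are no relays, and there is one filler. Each core bidder has ordinary values of equal weights summing to 1, and one *low* value, equal to 1, of weight $K^{-3}$. Normalization changes revenues by a factor of at most 4. Use the multiplier $\lambda(s)$ at main profiles, where all values are ordinary, and 1 elsewhere.

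Every core bidder's lowest ordinary value is $1/(1-\gamma)$. At her low value, therefore, $\psi_i=1+\gamma K^3\mu$, where $\mu$ is the average multiplier over her ordinary values. Her first piece has yield $1+2\gamma K^3$. It is followed by one piece of yield $1+\gamma K^3\mu_k$ for each unknown she owns. All these pieces have length $\eta/\gamma$; let $P_i$ be their total length.

At the low value, the $k$-th unknown's piece is optional exactly when $\mu=\mu_k$. Identify the unknown with the fraction of that piece that is filled. By Lemma 3.1, filling it adds $\eta$ to her reduced share at every ordinary value, as in (4). The remaining pieces are as follows.

- **Address bidder $d$** encodes $s_d=k$ by the value $1/(1-k\gamma)$. There, $\psi_i$ lies within $\gamma/5$ of $1+\gamma(K-2k)$. She has further pieces $k=1,\dots,K+1$, with yields $1+\gamma(K-2k+1)$. Their lengths are $b/(1-\gamma)$ for $k=1$, then $\alpha_d/(1-k\gamma)$ for $2\le k\le K$, and the last is infinite. Type $k$ fills exactly the pieces up to $k$, and receives $(1-\gamma)P_i+\gamma Q_{\rm low}+b+\alpha_d(k-1)$.

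- **Bit bidder $j$** encodes $m_j=1$ by the value $1/(1-\gamma)$, and $m_j=0$ by $1/(1-\gamma-\theta/4)$. At these values, $\psi_i=(1-\gamma+\theta/4)\lambda$ and $\psi_i=(1-\gamma-\theta/4)\lambda$, respectively. She has three further pieces. The first has yield 1 and length $b/(1-\gamma)$, and both ordinary types fill it. The second has yield $(1-\gamma)\lambda(s^j)$ and length $\eta/(1-\gamma-\theta/4)$. The third is infinite, has yield $1-2\gamma$, and is never used. When $\lambda=\lambda(s^j)$, only the higher type fills the second piece, which contributes $\eta(1-m_j)$ to her share. At any other multiplier, both types fill it or neither does.

At maximizers, the core bidders thus take $C(s)+\eta E_s(m)\le1/2$ at main profiles, where now
$$C(s)=C_0+\sum_d\alpha_ds_d+e(s),\qquad |e(s)|\le8K^3\eta .$$
Consecutive values of $C$ again increase by at least $10\eta$.

At any other profile, they take less than $\min_sC(s)$. Indeed, a bidder with the low value forgoes $b$, while all the variable terms together amount to at most $\sum_dK\alpha_d+8K^3\eta<b/2$.

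The **filler** has value 1, so her $\psi_i$ equals the multiplier. Her pieces are the gaps and nondegenerate blocks of Section 5.3, taken from right to left, with yields equal to the values assigned there. Next comes a piece of yield 1 that brings the total length to 1, and then an infinite piece of yield $1-\gamma$. All slopes in the market lie in $[1-\sigma,1+\sigma]$.

*Analysis.* If the grid system is solvable, choose the maximizers that represent a solution. They are nondecreasing in each bidder's value. The filler can exhaust the good at every profile while remaining at a maximizer. By (7), $\mathrm{RRM}=U$.

Conversely, every yield either equals $\psi_i$ or differs from it by at least $\gamma\theta$. So each bracket in (7) is at least $\gamma\theta$ times the distance from $Q_i$ to the set of maximizers. If the revenue is $U-\Gamma$, these distances have mean $O^*(\Gamma)$ over main profiles and over profiles with one low value. So does the unused supply. Reduced shares are linear in $Q$ with coefficients at most 1, so $\eta E_s(m)$ has mean absolute value $O^*(\Gamma)$ on the active states.

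Each unknown is read from the share at a low value, with the excess handled as in Section 5.4. The number $U$ is polynomially bounded, and it is computable in polynomial time as before.

**Class (iii).** Start with the market of class (ii), with $n$ bidders, and extend each $q_i$ linearly to negative arguments. Define rationals $p_0$ and $\kappa$ by $\kappa=\sigma^2p_0/2$ and $n(p_0/2+\kappa)+\kappa=1$. Multiply all values by $2p_0$, and put

$$\tilde q_i(p)=\max\Big\{p^2,\ p_0^2+2p_0\kappa\Big(1+q_i\Big(\frac{p-p_0}\kappa\Big)\Big)\Big\}.$$

With $y=p-p_0$, the second expression minus $p^2$ lies within $2p_0\sigma|y|$ of $2p_0\kappa-y^2$. This difference is at most $2\sigma^2p_0^2$, and it is negative when $|y|>3\sigma p_0$. Hence $p^2\le\tilde q_i(p)\le(1+3\sigma^2)p^2$.

The difference is positive for $0\le y\le2\kappa$. On that window, $\tilde q_i$ is an affine copy of $q_i$. Every bidder's lowest value was 1, so within the window a reduced share $\bar x_i$ becomes $p_0/2+\kappa+\kappa\bar x_i$. By the choice of $p_0$, the supply constraint becomes the old one.

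Keep the same multipliers. Each $\psi_i$ is divided by $2p_0$, so within the window each term of (7) is $\kappa$ times its old value. All the old maximizers have perceived payments in $(0,1]$, and thus lie in the interior of the window. Since $p-\psi_i\tilde q_i(p)$ is concave as a function of the perceived payment, the maximizers and the linear lower bounds on the brackets remain valid outside the window. The analysis of class (ii) now applies, and $1/\kappa$ is polynomial. ∎

## 8 Conclusion and Future Work

With linear payments, the robust problem splits into one easy problem for each profile. With convex perceived payments, the profiles are linked through the menus, and these links can carry arbitrary computations. For public budgets the resulting problem is PSPACE-complete at inverse-polynomial accuracy and EXP-complete at inverse-exponential accuracy, although its Bayesian counterpart is easy. The lower bounds survive when payments are nearly linear or nearly quadratic.

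Two questions remain. Our constructions use linear pieces, so they do not cover $q_i(p)=p^2$ exactly. Theorem 7.1 shows only that, unless P = PSPACE, a fully polynomial scheme for that case cannot extend to all nearby convex functions. We also do not know whether the problem stays hard when all bidders have the same distribution and the same perceived payment function.
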